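\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ex}{\mathbf{E}}
\newcommand{\rev}{\mathcal R}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\title{Selling the Best Single Item: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an intermediary between $n\geq2$ sellers and a unit-demand buyer whose values are independent and have monotone hazard rates. Jain and Wilkens state that offering just the most profitable item earns a $\frac1{e\ln n}$ fraction of the best revenue obtainable with posted prices. We give a short proof of this bound, with the same constant, when values never fall below the sellers' virtual costs. This includes the zero-cost problem that their argument analyzes. The proof uses one price discount and Jensen's inequality, with a brief separate check for $n=2$.

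Without a condition on costs the statement is false: for every $n\geq2$, the fraction can be arbitrarily close to $\frac1n$. Our proof supplies a replacement. If each value reaches its virtual cost with probability at least $q$, the fraction is at least $\frac q{e\ln n}$, which is asymptotically tight for every fixed $q>0$.
\end{abstract}

\section{Introduction}

An online marketplace may know of thousands of sellers who could serve a given buyer. It must decide which of them to display, what to charge, and what to pay the seller who makes the sale. The easiest policy is to display one item. How much revenue does this policy give up?

The question descends from Myerson and Satterthwaite's analysis of a broker between one buyer and one seller~\cite{MS83}. Jain and Wilkens~\cite{JW12} introduced the version with many sellers and a unit-demand buyer, and reduced it to a pricing problem with virtual costs. Their Theorem~4.1, the subject of this paper, states that the best single item earns a $\frac1{e\ln n}$ fraction of the optimum when values are independent and have monotone hazard rates (MHR). Their proof passes to a problem without costs, compares each distribution with a hybrid and then an exponential distribution, bounds a recurrence for items offered in sequence, and transfers the bound to a buyer who sees everything at once.

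The question also belongs to the study of unit-demand pricing, where constant-factor approximations are known if all items may be offered~\cite{CHK07,CHMS10}. Babaioff et al.~\cite{BFGLT20} obtain a constant factor from a single MHR item without costs, but against a different benchmark, the revenue under worst-case correlation. In our setting, two standard estimates give a quick bound when costs are zero. The expected maximum of $n$ MHR values is at most $1+\ln n$ times the largest mean, by comparison with exponentials~\cite{BP75}, and an MHR item earns at least $\frac1e$ of its mean~\cite{DRY15}. This route yields only the weaker fraction $\frac1{e(1+\ln n)}$.

\paragraph{Results.} We first give a direct proof of the single-item guarantee for $n\geq2$ independent MHR values (Theorem~\ref{thm:main}). If each value reaches its virtual cost with probability at least $q$, the best single item earns a $\frac q{e\ln n}$ fraction of the optimal posted-price revenue. At $q=1$ this is the bound of~\cite{JW12}, for every $n\geq2$ and in both of its attention models. The idea is to take an item from any menu and offer it alone with its margin divided by $\ln n$. We need no first-order conditions, auxiliary distributions, or induction, and for $n\geq3$ we do not use independence.

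Next, we show that the factor $q$ cannot be removed (Theorem~\ref{thm:lower}). With exponential values and uniform costs, the best single item may earn barely more than $\frac1n$ of the optimum. Thus \emph{Theorem~4.1 of~\cite{JW12} is false as stated for arbitrary costs, and what we prove is a corrected statement.} The gap is that a value minus a virtual cost can be negative, while the zero-cost analysis requires nonnegative values.

The ingredients of our proof are familiar. The log-concavity inequality behind the discount is classical in reliability theory~\cite{BP75} and has been used in pricing, for example in~\cite[Appendix~B]{BDKS11}. Retaining only the constraint that sale probabilities sum to at most one is the ex ante relaxation~\cite{CHMS10,AHNPY15}. The exponent $1/\ln n$ comes from the usual comparison of the $\ell_{\ln n}$ and $\ell_\infty$ norms. In bilateral trade, rare trade with exponential tails has been used for lower bounds~\cite{BD16}, and the probability that value exceeds cost has been used as a parameter~\cite{CGKLT17}. The reduction to virtual costs is due to~\cite{JW12}, following~\cite{M81,MS83}. We reprove it so that nothing below depends on a result of~\cite{JW12}.

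\section{The Market Intermediation Problem}\label{sec:prelim}

There are $n\geq2$ sellers with one item each. Seller $i$ incurs a cost $c_i\geq0$ if her item is sold. The buyer wants at most one item and has value $v_i\geq0$ for item $i$. All values and costs are independent.

The intermediary collects cost reports, runs a protocol with the buyer, and pays the sellers. Its \emph{revenue} is the expected payment from the buyer minus the expected payments to the sellers. We require mechanisms to be \emph{truthful} and \emph{individually rational}: whatever the others report, an honest report maximizes a seller's utility and makes it nonnegative, in expectation over the buyer's values.

\paragraph{Attention Models.} As in~\cite{JW12}, the intermediary posts prices $p_i$ on a set of items. With \emph{full attention}, the buyer takes an item maximizing $v_i-p_i$, provided this is nonnegative. In a \emph{cascade}, the intermediary also orders the items, and the buyer takes the first with $v_i\geq p_i$. The optimal revenue in a model is the supremum over truthful, individually rational mechanisms that use its protocols.

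\subsection{Hazard Rates and Virtual Costs}

Each value $v_i$ has a density $f_i$ and a survival function $S_i(p)=\Pr[v_i\geq p]$. It is \emph{MHR} if the hazard rate $f_i/S_i=(-\ln S_i)'$ is nondecreasing where $S_i>0$. Then $\ln S_i$ is concave (with $\ln0=-\infty$), so
\begin{equation}\label{eqn:lc}
S_i(t+\lambda m)\geq S_i(t)^{1-\lambda}S_i(t+m)^{\lambda}\qquad\text{for }t,m\geq0\text{ and }0<\lambda<1\enspace.
\end{equation}
Concavity also makes $S_i$ decay at least exponentially, so $\ex[v_i]$ is finite.

Each cost $c_i$ lies in an interval $(a_i,b_i)$, possibly unbounded above. On this interval it has a distribution function $G_i$ and a positive density $g_i$, with $G_i/g_i$ nondecreasing. The \emph{virtual cost}
\[\theta_i=c_i+\frac{G_i(c_i)}{g_i(c_i)}\]
is therefore nonnegative and strictly increasing in $c_i$. We also allow a cost to be a known constant, such as zero, in which case $\theta_i=c_i$.

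\subsection{Truthful Payments}

We use the classical characterization of single-parameter mechanisms~\cite{M81,AT01}. Let $x_i(c)$ be the probability that item $i$ is sold under reports $c$. Truthful, individually rational payments to seller $i$ exist if and only if $x_i$ is nonincreasing in $c_i$ and
\begin{equation}\label{eqn:pay}
P_i(c)=c_ix_i(c)+\int_{c_i}^{b_i}x_i(u,c_{-i})\,du
\end{equation}
is finite. In that case $P_i$ is the smallest such expected payment. For a known cost, the integral is omitted.

\section{Revenue Optimization with Virtual Costs}\label{sec:reduction}

In this section we show that cost vectors can be treated one at a time. A protocol $\pi$ determines an expected buyer payment $B(\pi)$ and sale probabilities $x_i(\pi)$. Its \emph{virtual profit} at $c$ is $B(\pi)-\sum_i\theta_ix_i(\pi)$.

\begin{theorem}[Jain and Wilkens]\label{thm:reduction}
Consider a family of protocols that includes offering nothing and on which $B$ is bounded above. Let $W(c)$ be the supremum of their virtual profits at $c$.
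\begin{enumerate}
\item A truthful, individually rational mechanism using this family has revenue at most $\ex[W(c)]$.
\item Any measurable choice of protocols attaining $W(c)$ for all $c$ is monotone for the sellers. It earns $\ex[W(c)]$ with truthful, individually rational payments that depend only on $c$ and on which item is bought.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c_{-i}$. Exchanging the order of integration in~\eqref{eqn:pay} gives
\begin{equation}\label{eqn:virtual}
\ex_{c_i}[P_i]=\ex_{c_i}[c_ix_i]+\int_{a_i}^{b_i}G_i(u)x_i(u,c_{-i})\,du=\ex_{c_i}[\theta_ix_i]\enspace.
\end{equation}
For a known cost, $P_i=\theta_ix_i$ directly. Revenue is thus at most expected virtual profit, with equality under the payments $P_i$. This proves the first part.

Now choose maximizing protocols, and let $c'$ arise from $c$ by raising $c_i$. Each of the two chosen protocols does at least as well as the other at its own cost vector. The sum of these two inequalities is
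\[(\theta_i'-\theta_i)\bigl(x_i(c)-x_i(c')\bigr)\geq0\enspace,\]
so $x_i$ is nonincreasing in $c_i$. Since $W\geq0$, we have $\theta_ix_i\leq\sup B$, so~\eqref{eqn:virtual} is finite. Then~\eqref{eqn:pay} is finite too, because $G_i(u)\geq G_i(c_i)>0$ for $u\geq c_i$. Pay seller $i$ the amount $P_i(c)/x_i(c)$ when her item is bought, and nothing otherwise. If $x_i(c)=0$ then $P_i(c)=0$ by monotonicity, so her expected payment is always $P_i(c)$.
\end{proof}

With posted prices, $B\leq\sum_i\ex[v_i]<\infty$, so the theorem applies. Write $\opt(c)$ for $W(c)$ in the attention model under consideration. For protocols that offer at most one item, $W(c)$ equals
\[\rev(c)=\max_i\max_{m\geq0}\;m\,S_i(\theta_i+m)\enspace.\]
The maximum exists because each function is continuous in $m$ and tends to zero. \emph{Selling the best single item} means offering the maximizing item at price $\theta_i+m$, with ties going to the smallest $i$ and then the smallest $m$. By Theorem~\ref{thm:reduction}, this mechanism is truthful and earns $\ex[\rev(c)]$, while the optimal revenue is at most $\ex[\opt(c)]$.

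\section{Selling the Best Single Item}\label{sec:main}

We now compare $\rev(c)$ with $\opt(c)$, treating both attention models at once.

\begin{theorem}\label{thm:main}
Suppose the $n\geq2$ values are independent and MHR, and let $0<q\leq1$. In either the full attention or the cascade model, every cost vector with $S_i(\theta_i)\geq q$ for all $i$ satisfies
\[\rev(c)\geq\frac q{e\ln n}\,\opt(c)\enspace.\]
If almost every cost vector meets this condition, selling the best single item earns at least a $\frac q{e\ln n}$ fraction of the optimal revenue. In particular, the fraction is at least $\frac1{e\ln n}$ when values never fall below virtual costs, for instance when costs are zero.
\end{theorem}

Fix such a cost vector and write $\rev=\rev(c)$. Consider any posted-price protocol. For an offered item $i$, let $m_i=p_i-\theta_i$ be its margin, $s_i=S_i(p_i)$ the probability that its price is acceptable, and $x_i$ the probability that it is bought. The virtual profit is $\sum_im_ix_i$. The buyer takes at most one item, and only at an acceptable price, so
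\[x_i\leq s_i\qquad\text{and}\qquad\sum_ix_i\leq1\enspace.\]
The following lemma says that an item with a large margin is rarely acceptable.

\begin{lemma}\label{lem:discount}
If $m_i>0$ and $0<\lambda<1$, then $\rev\geq\lambda q^{1-\lambda}m_is_i^\lambda$.
\end{lemma}

\begin{proof}
Offer item $i$ alone at the discounted margin $\lambda m_i$. By~\eqref{eqn:lc}, it sells with probability $S_i(\theta_i+\lambda m_i)\geq q^{1-\lambda}s_i^\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to show that $\sum_im_ix_i\leq(e\ln n)\rev/q$. Terms with $m_i\leq0$ only lower the sum, so we restrict all sums to items with $m_i>0$. Using $x_i\leq s_i$, then Lemma~\ref{lem:discount}, and then Jensen's inequality for the concave function $x^{1-\lambda}$, we get
\begin{equation}\label{eqn:main}
\sum_im_ix_i\;\leq\;\sum_im_is_i^\lambda x_i^{1-\lambda}\;\leq\;\frac{\rev}{\lambda q^{1-\lambda}}\sum_ix_i^{1-\lambda}\;\leq\;\frac{\rev\,n^\lambda}{\lambda q^{1-\lambda}}\enspace.
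\end{equation}
For $n\geq3$, take $\lambda=1/\ln n<1$. Then $n^\lambda=e$ and $q^{1-\lambda}\geq q$, which gives the claim.

For $n=2$, note that $m_is_i\leq\rev$ for each item. This settles the case of at most one positive margin, so suppose $m_1\geq m_2>0$. The intermediary gains at most $m_1$ when item 1 is acceptable, and at most $m_2$ when only item 2 is. By independence,
\[m_1x_1+m_2x_2\leq m_1s_1+(1-s_1)m_2s_2\enspace.\]
Both terms on the right are at most $\rev$. If $s_1\geq\frac16$, the second is at most $\frac56\rev$. If $s_1<\frac16$, Lemma~\ref{lem:discount} with $\lambda=\frac12$ bounds the first by $2\rev\sqrt{s_1/q}\leq\frac56\rev/q$. Either way the total is at most $\frac{11}6\rev/q$, and $\frac{11}6<1.88<e\ln2$.

Taking the supremum over protocols bounds $\opt(c)$. The statement about revenue follows by averaging over $c$ and applying Theorem~\ref{thm:reduction}.
\end{proof}

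Inequality~\eqref{eqn:main} involves only the marginal distributions of the values. For $n\geq3$, the theorem therefore holds for arbitrarily correlated values with MHR marginals, and for any rule by which the buyer chooses among acceptable items.

\section{Limits of a Single Item}\label{sec:lower}

When costs are high, the buyer seldom finds two items acceptable at once. The items then barely compete, and their profits nearly add up. MHR values do not prevent this.

\begin{theorem}\label{thm:lower}
Let the values be independent and exponential with mean $1$. The following hold in both attention models.
\begin{enumerate}
\item For every $n\geq2$ and $\varepsilon>0$, there are i.i.d.\ uniform costs for which selling the best single item earns at most a $\frac{1+\varepsilon}n$ fraction of the optimal revenue.
\item Fix $0<q\leq1$ and let every cost be the known constant $\ln\frac1q$, so that $S_i(\theta_i)=q$. As $n\to\infty$, the fraction is at most $(1+o(1))\frac q{e\ln n}$.
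\end{enumerate}
\end{theorem}

\begin{proof}
Offered alone, an item with virtual cost $\theta\geq0$ has optimal virtual profit $\max_m me^{-\theta-m}=e^{-\theta-1}$.

For the first part, let the costs be uniform on $(L,L+\delta)$ with $L,\delta>0$. Then $G_i/g_i=c_i-L$ is increasing and $\theta_i\geq L$, so the best single item earns at most $e^{-L-1}$. Compare this with the mechanism that ignores the reports, offers every item at price $L+\delta+1$, and pays $L+\delta$ to the seller whose item is bought. It is truthful and individually rational, and it gains $1$ on each sale. With $s=e^{-L-\delta-1}$, its revenue is $1-(1-s)^n$. The fraction earned by the best single item is therefore at most
\[\frac{e^\delta s}{1-(1-s)^n}\enspace,\]
which tends to $e^\delta/n$ as $L\to\infty$. Choose $\delta$ with $e^\delta<1+\varepsilon$ and then take $L$ large.

For the second part, the best single item earns $q/e$. Offer every item at margin $m=\ln(nq/\ln n)$, which is positive for large $n$, and reimburse the cost of the item sold. Each price is acceptable with probability $qe^{-m}=\frac{\ln n}n$, so a sale occurs with probability at least $1-\frac1n$. The revenue is at least $(1-\frac1n)m=(1-o(1))\ln n$.
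\end{proof}

Since $e\ln n<n$ for every integer $n\geq2$, the first part contradicts the unrestricted statement of~\cite[Theorem~4.1]{JW12} for every such $n$. For a concrete instance, take $n=10$ and costs uniform on $(3,3.1)$. The best single item earns less than $0.0184$, and offering all items earns more than $0.153$. The ratio is below $0.121$, whereas $\frac1{e\ln10}>0.159$.

Requiring the support of the costs to start at zero does not rescue the statement. Take $G_i(c)=(c/L)^k$ on $(0,L)$, so that $\theta_i=(1+\frac1k)c_i$. As $k\to\infty$, each $\theta_i$ tends to $L$ in probability, and the single-item revenue tends to $e^{-L-1}$ by bounded convergence. The comparison above then applies with $\delta=0$.

The step of~\cite{JW12} that fails is the removal of costs. Their Corollary~3.3 replaces $v_i$ by $v_i-\theta_i$. Their Lemma~4.2 then uses the identity $1-F(z)=\exp(-\int_0^zh)$ for a distribution $F$ with hazard rate $h$. This identity assumes $F(0)=0$. For the shifted distribution, its right side must be multiplied by $S_i(\theta_i)$, the quantity that $q$ bounds in Theorem~\ref{thm:main}.

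\section{Conclusion and Open Questions}

With independent MHR values, the single-item guarantee follows from the fact that a discount attracts many more buyers. A discount in the margin can only attract buyers whose values exceed the virtual cost, and the guarantee scales with their share $q$. We leave two questions:
\begin{enumerate}
\item What is the right guarantee when the probabilities $S_i(\theta_i)$ vary widely across items?
\item How does the guarantee depend on $n$, $q$, and $k$ when the intermediary offers its best $k$ items?
\end{enumerate}

\end{document}
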